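# The Price of Unknown Relevance : Minimax Learning from Logged Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker must choose among $K$ actions on the basis of $D$ context types, each taking $M$ values. The reward of each action depends on its own unknown set of $R$ types. Her only data are $N$ logged decisions, made by unknown strategies that take the optimal action with probability at least $1/C$. This paper determines how well she can do. Let $m=M^R$. If no context type is nearly determined by the others, the minimax regret for non-adaptive logs is

$$\sqrt{\frac{Cm}{N}}+\frac{C\,m\min\{K,m\}}{N}.$$

This holds up to logarithmic factors when $C$ is at least of order $\ln^2m$, and up to a further factor $m^{o(1)}$ for all $C\ge8$. Thus the cost stops growing with the number of actions, although the optimal policy may involve every context type. However, not knowing what is relevant raises the required sample size from about $Cm$ to about $Cm^2$, even if only one bit of the relevance relation is missing. For $K\ge m$, a tuning-free algorithm attains the rate on adaptively collected logs as well, in polynomial time for fixed $R$.

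## I. Introduction

Hospitals and online services keep records of past decisions and would like to turn them into better ones. These records describe each case in far more detail than any single action requires. Atan, Tekin, Xu and van der Schaar [1] modeled this by letting each action have its own small set of *relevant* context types. Their aim was to learn from an amount of data governed by the number of relevant types, without knowing how the log was produced. This paper asks how far that aim can be achieved.

Clinical decision support shows what is at stake. There may be thousands of treatments, each sensitive to a few patient characteristics. Physicians do not try every treatment on every kind of patient, and they do not record their probabilities of choosing each one. We can reasonably hope only that they pick the best treatment fairly often.

Three difficulties follow. First, the optimal policy compares all actions, so it can depend on $KR$ types. Second, a sample mean over the wrong types is confounded: a treatment may seem to work for an age group only because it was withheld from the patients it would harm. Third, the relevant types may not be identifiable from the log, so we cannot first discover them and then exploit them.

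Our contributions are the following:

- We prove that the optimal policy effectively uses only about $M^R$ rules, whatever $K$ and $D$ are, even for strongly correlated contexts (Proposition 1).
- We give two algorithms that exploit relevance without identifying it. The first handles adaptive logs and competes with all covered policies at once (Theorem 1). The second has the optimal dependence on $K$ for non-adaptive logs (Theorem 2).
- We prove a matching lower bound (Theorem 3). Its $M^{2R}$ term disappears if either the relevant types or the logging probabilities are supplied (Proposition 2).

## II. Related Work

Action-dependent relevance was studied online in [2] and for logged data in [1], [3]. The bounds in [1] depend on relevance gaps, and they need observations of every action at every value of the candidate types. We assume no gap, and most actions may be absent from most of the context space.

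Our coverage condition is single-policy concentrability. When all actions share one *known* relevant set, the problem is tabular and the optimal regret is about $\sqrt{Cm/N}$ [4]. For unknown sets, the general theory of pessimism with function approximation [5], [6] gives about $\sqrt{CKm/N}$, because the reward model has $Km$ parameters. This is the best earlier bound we know for our problem. Lee et al. [7] show that offline model selection cannot balance approximation error, complexity and coverage as an oracle would. We find the size of the loss for the selection of context types. Propensity-based methods [8], [9] need the logging probabilities, which we do not have.

We borrow several techniques. Moment matching with Chebyshev polynomials is taken from [10]. It was applied to off-policy evaluation in [11] and to treatment effects in [12], where adjusting for $m$ categories costs about $m$ samples. Our lower bound concerns policy learning and gives $m^2$.

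Lovett, Wu and Zhang [13] compress width-$R$ decision lists under the uniform distribution on the Boolean cube; see also Rossman [14]. Proposition 1 uses a form of their "useful indices", together with a multi-valued version of a classical percolation inequality [15]. It allows dependent coordinates and gives the exact exponent of $M$.

Our first algorithm draws on auctions among hypotheses [16], specialist experts [17] and admission control by exponential costs [18]. The second uses network flows to balance covariates, in the spirit of [19].

## III. Problem Formulation

Contexts are vectors $x\in[M]^D$ with $M\ge2$, and there are $K$ actions. An unknown distribution generates a context and rewards $y_a\in[0,1]$ for all actions $a$. Let $\bar y_a(x)=\mathbb E[y_a\mid x]$. For each $a$ there is an unknown set $\mathcal R(a)$ of $R$ types such that $\bar y_a(x)$ depends only on $x_{\mathcal R(a)}$. Smaller relevant sets are padded to size $R$.

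The dataset is $(x_n,a_n,y_n)_{n=1}^N$. For each record, the context and rewards are drawn afresh. The action $a_n$ is drawn from an unknown strategy $\mu_n(\cdot\mid x_n)$ that does not see the current rewards, and only its reward $y_n$ is recorded. The log is *adaptive* if $\mu_n$ may depend on earlier records. It is *non-adaptive* if $\mu_1,\dots,\mu_N$ are fixed in advance, though possibly different.

The value of a policy is $V(\pi)=\mathbb E\,\bar y_{\pi(x)}(x)$. The optimal policy is $a^*(x)=\arg\max_a\bar y_a(x)$, with ties broken by a fixed, unknown ordering of the actions.

The letters $S,T$ always denote sets of $R$ types. We write

$$m=M^R,\qquad \Gamma=\binom DR,\qquad \iota=\ln(KN\Gamma m).$$

**Definition 1.** *A* cell *of $S$ is a set $c=\{x:x_S=z\}$. A* rule *is a pair $(a,c)$ of an action and a cell. It is* aligned *if $c$ is a cell of $\mathcal R(a)$. For a deterministic policy $\pi$, let $r_\pi(x)$ be the aligned rule with action $\pi(x)$ whose cell contains $x$. The* effective number of rules *of $\pi$ is*

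$$L(\pi)=\sum_r\min\{1,\;N\,\mathbb P(r_\pi(x)=r)\}.$$

On an aligned rule $(a,c)$ the expected reward is a constant $\bar y_a(c)$. Let $\mathcal L(\pi)$ be the set of rules $r$ with $\mathbb P(r_\pi(x)=r)\ge1/N$. Then

$$|\mathcal L(\pi)|+N\,\mathbb P\big(r_\pi(x)\notin\mathcal L(\pi)\big)=L(\pi)\ge1.\tag{1}$$

## IV. Algorithms

### A. Assumptions

Call a deterministic policy $\pi$ *$C$-covered* if $\mu_n(\pi(x)\mid x)\ge1/C$ for every $n$, context and history.

**Assumption 1.**

**A1. (Coverage)** *The optimal policy $a^*$ is $C$-covered.*

**A2. (No determinism)** *For some $\alpha\in(0,1]$, each context type takes each of its values with conditional probability at least $\alpha/M$, given all the other types.*

Assumption (A2) is a quantitative form of the weaker of the two statistical assumptions in [1]. It does not require independence or decay of correlations. We use it only to bound $L(a^*)$.

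We call our algorithms Exploit Without Discovering (EWD).

### B. EWD-BID

EWD-BID reads the log once. For each logged context it holds an auction in which rules promise rewards. It then audits each promise under every possible relevant set.

A *bidder* is a tuple $b=(a,c,v,\gamma,\epsilon)$. Here $(a,c)$ is any rule, $\gamma$ and $1/\epsilon$ are powers of two in $[1,2N]$, and the promise $v$ lies in $\{\epsilon,2\epsilon,\dots,1\}$. The parameter $\gamma$ is a guess of the coverage. Let $B$ be the number of bidders and $\Lambda=3\ln(BN)$. Each bidder has constants

$$\beta=1+1/\gamma,\qquad \bar q=1+\gamma\log_2(2\Gamma),\qquad \lambda=1+\bar q\,(m+\Lambda/\epsilon).$$

Let $H$ be the least integer such that $2^H\ge B\lambda$ for all bidders.

Each bidder keeps a *stake* $\omega$, initially $2^{-H}$. For each set $T$ it keeps an *account* $A(T)$ and *queue lengths* $q(T,z)$ for $z\in[M]^T$, all initially zero. Record $n$ is processed as follows, with $x=x_n$.

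**Step 1 (Auction) :** Visit the non-retired bidders with $x\in c$ in decreasing order of $v$, breaking ties in a fixed way. A visited bidder is *blocked* if its load

$$\frac1\Gamma\sum_T\beta^{\,q(T,x_T)}$$

exceeds 2. Otherwise it *bids*: for every $T$ it adds 1 to $q(T,x_T)$ and subtracts $v$ from $A(T)$. It then wins with probability $\omega$, which ends the auction. Let $\hat a_n$ and $v_n$ be the winner's action and promise. If nobody wins, $\hat a_n$ is a fixed default action and $v_n=0$.

**Step 2 (Audit) :** For each non-retired bidder with $a=a_n$ and $x\in c$, and for each $T$, add $q(T,x_T)\,y_n$ to $A(T)$ and then set $q(T,x_T)=0$.

**Step 3 (Update) :** Retire each bidder with $\min_TA(T)<1-\lambda$. If a bidder has $\min_TA(T)\ge\lambda$ and $\omega<1$, double its stake and reset its accounts and queues to zero. This starts a new *epoch* for that bidder.

Finally, draw $n$ uniformly from $[N]$. The output $\hat\pi$ chooses an action by running Step 1 from the state saved just before record $n$. The running time is polynomial in $N$, $K$ and $(DM)^R$.

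### C. EWD-FLOW

EWD-FLOW pools all the rules of an action in a single audit. It takes as input $C$ and an integer $\bar L\ge L(a^*)$.

Let $\Pi$ be the set of ordered lists of at most $\bar L$ rules. A list plays the action of its first rule whose cell contains $x$, or a default action if there is none. For $\pi\in\Pi$, let $I_a$ be the set of records at which such a first rule exists and has action $a$.

**Step 1 :** For each $\pi,a,S,T$, choose weights $w_n\in[0,2C]$ on the records $n\in I_a$ with $a_n=a$. Maximize their total subject to

$$\sum_{n:\,x_n\in c}w_n\le|\{n\in I_a:x_n\in c\}|\quad\text{for every cell $c$ of $S$ or of $T$.}\tag{2}$$

Break ties without looking at the rewards. Put $\hat Y_a^\pi(S,T)=\sum_nw_ny_n$.

**Step 2 :** Output the list that maximizes

$$\mathrm{score}(\pi)=\sum_a\max_S\min_T\hat Y^\pi_a(S,T).$$

Step 1 is a maximum flow problem. Step 2 is an exhaustive search, so this algorithm is not computationally efficient.

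## V. Performance Analysis

### A. Error Metric and the Effective Number of Rules

We measure performance by the regret $\mathrm{Reg}=V(a^*)-\mathbb E\,V(\hat\pi)$. The notation $O$ hides absolute constants. The notation $\tilde O$ also hides a polynomial in $\iota$ that depends only on $R$ and $\alpha$.

We always have $L(a^*)\le Km$. If all actions share their relevant set, then $L(a^*)\le m$. Under (A2), the second bound nearly holds in general.

**Proposition 1.** *Under (A2), for all $K$ and $D$,*

$$L(a^*)\le\Big(\frac e\alpha\max\Big\{1,\frac{\ln N}R\Big\}\Big)^R m .$$

*Proof.* Sort the aligned rules by decreasing expected reward, breaking ties by the ordering of the actions. Let $c_1,c_2,\dots$ be their cells. Then $r_{a^*}(x)$ is the first rule whose cell contains $x$. Let $P_j$ be the probability that this is rule $j$, and put $p=\alpha/M$.

A *partial context* is a vector $\zeta\in([M]\cup\{*\})^D$. It *satisfies* the cell $\{x_S=z\}$ if $\zeta_S=z$. For $0<t\le1/M$, let $\mathbb P_t$ be the product law under which each coordinate takes each value in $[M]$ with probability $t$, and is $*$ otherwise. Define

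$$Q_j(t)=\mathbb P_t(\zeta\text{ satisfies none of }c_1,\dots,c_{j-1}\mid\zeta\text{ satisfies }c_j).$$

The events "$c_j$ is the first satisfied cell" are disjoint, so

$$\sum_jQ_j(t)\le t^{-R}.\tag{3}$$

First, we claim that $P_j\le Q_j(p)$. Condition on $x\in c_j$ and generate the other coordinates one at a time. By (A2), each value always has conditional probability at least $p$. We may therefore draw $\zeta_d$ independently from its law under $\mathbb P_p$, set $x_d=\zeta_d$ if $\zeta_d\ne*$, and otherwise draw $x_d$ from the remaining probability mass. If $x$ lies in no earlier cell, then $\zeta$ satisfies none. This proves the claim.

Next, let $F$ be an event that is preserved when coordinates are changed to $*$, and let $s\in(0,1]$. We show by induction on the number of coordinates that

$$\mathbb P_{sp}(F)\ge\mathbb P_p(F)^s.\tag{4}$$

With no coordinates this is trivial. Otherwise let $f_*,f_1,\dots,f_M$ be the $\mathbb P_p$-probabilities of the sections of $F$ at the first coordinate. Then $f_i\le f_*$, and we may assume $f_*>0$. With $u=p\sum_i(1-f_i/f_*)$ we have $\mathbb P_p(F)=f_*(1-u)$. The induction hypothesis gives

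$$\mathbb P_{sp}(F)\ge f_*^s\Big[1-sp\sum_i\big(1-(f_i/f_*)^s\big)\Big]\ge f_*^s(1-su)\ge f_*^s(1-u)^s,$$

which is (4).

Applying (4) to the coordinates not fixed by $c_j$ gives $P_j^s\le Q_j(p)^s\le Q_j(sp)$. By (3),

$$L(a^*)\le\sum_j(NP_j)^s\le N^s(sp)^{-R}.$$

Take $1/s=\max\{1,\ln N/R\}$, so that $N^s\le e^R$. □

### B. Theoretical Analysis of EWD-BID

Let $\xi_n=y_n-\bar y_{a_n}(x_n)$. Condition on the earlier records, on $x_n$ and $a_n$, and on the algorithm's coins. Then $\xi_n$ has mean zero and lies in an interval of length one.

For a given bidder and set $T$, let $w_n$ be the length of the queue cleared in Step 2 of round $n$, with $w_n=0$ if none is cleared. This number is determined before $y_n$ is read. Within an epoch, after $Q$ bids,

$$A(T)=\sum_nw_ny_n-vQ,\tag{5}$$

where the sum runs over the rounds of the epoch so far.

The first lemma says that promises are kept on average, although most bidders have the wrong relevant set.

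**Lemma 1.** $\ \mathbb E\sum_nv_n\le1+\mathbb E\sum_n\bar y_{\hat a_n}(x_n)$.

*Proof.* Fix a bidder and take $T=\mathcal R(a)$. Let $J_n$ indicate that it bids in round $n$, and let $\omega_n$ be its stake in that round.

A bid is cleared at most once, by a record of the same epoch with the same $x_T$, and hence the same $\bar y_a$. Rewards are nonnegative, so in each epoch $\sum w_n\bar y_a(x_n)\le\sum J_n\bar y_a(x_n)$. By (5), at the end of each epoch,

$$\sum J_n\big(\bar y_a(x_n)-v\big)\ge A(T)-\sum w_n\xi_n .$$

Every epoch except the last ends with $A(T)\ge\lambda$. The last ends with $A(T)\ge-\lambda$, because an account falls by at most 1 per round. If there are $j$ doublings, the final accounts weighted by their stakes therefore sum to at least

$$\lambda2^{-H}(1+2+\dots+2^{j-1}-2^j)=-\lambda2^{-H}\ge-1/B.$$

Since $\mathbb E[\omega_nw_n\xi_n]=0$, we obtain

$$\mathbb E\sum_{n=1}^N\omega_nJ_n\big(\bar y_a(x_n)-v\big)\ge-1/B.$$

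Here $\omega_nJ_n$ is the conditional probability that this bidder wins round $n$. Sum over the $B$ bidders. Rounds without a winner have $v_n=0\le\bar y_{\hat a_n}(x_n)$. □

Call a bidder *sound* if its rule is aligned and its margin $g=\bar y_a(c)-v$ is at least $\epsilon$.

**Lemma 2.** *With probability at least $1-1/(BN)$, no sound bidder is ever retired, and each sound bidder places at most $5H\lambda/g$ bids while its stake is below 1.*

*Proof.* A bid requires $\beta^{q(T,x_T)}\le2\Gamma$ for every $T$. Since $\beta^\gamma\ge2$, no queue ever exceeds $\bar q$.

Fix a sound bidder, a set $T$ and an epoch number. There are $m$ queues for $T$, so after $Q$ bids in this epoch,

$$Q-\bar qm\le\sum w_n\le Q,\qquad\sum w_n^2\le\bar qQ.$$

Put $\theta=\epsilon/\bar q$. By Hoeffding's lemma, $\exp(-\theta\sum w_n\xi_n-\theta^2\sum w_n^2/8)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\Lambda}$, throughout the epoch

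$$\sum w_n\xi_n\ge-\epsilon Q/8-\bar q\Lambda/\epsilon.$$

Every record that clears a queue of this bidder has expected reward $\bar y_a(c)$, *whatever $T$ is*. Hence (5) gives

$$A(T)\ge gQ-\bar qm-\epsilon Q/8-\bar q\Lambda/\epsilon\ge gQ/2+1-\lambda.$$

There are at most $B\Gamma N\le B^2N$ choices of bidder, set and epoch number. So this inequality holds for all of them with the stated probability.

On that event, no sound bidder is retired. An epoch with stake below 1 ends as soon as $Q\ge4\lambda/g$, if not before, so it contains at most $5\lambda/g$ bids. There are at most $H$ such epochs. □

A bidder may fill its queues at contexts where its action is never logged. The next lemma shows that this rarely blocks it where the action is logged.

**Lemma 3.** *For every bidder, the number of rounds in which it is blocked and $a_n=a$ is at most $2/\gamma$ times its number of bids.*

*Proof.* The potential

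$$\Phi=\frac\gamma\Gamma\sum_{T,z}\big(\beta^{q(T,z)}-1\big)$$

starts at zero and is nonnegative. A bid raises it by the current load, which is at most 2. Nothing else raises it. If the bidder is blocked and $a_n=a$, Step 2 lowers it by $\gamma(\text{load}-1)>\gamma$. □

**Theorem 1. *Regret Bound for EWD-BID*** *For any context distribution, any adaptive log, any $C\ge1$ and any $C$-covered policy $\pi$,*

$$V(\pi)-\mathbb E\,V(\hat\pi)\le O(\iota^4)\left(\sqrt{\frac{C\,L(\pi)}N}+\frac{C\,m\,L(\pi)}N\right).$$

*Proof.* Write $L=L(\pi)$ and $\mathcal L=\mathcal L(\pi)$. We may assume $CL\le N$. Choose the powers of two

$$\gamma\in[C,2C),\qquad 1/\epsilon\in\big[\sqrt{N/(CL)},\,2\sqrt{N/(CL)}\big).$$

Let $\mathcal G$ be the set of sound bidders with these parameters whose rule is in $\mathcal L$. Define two counts:

- $X$ is the number of bids placed by bidders in $\mathcal G$ at stakes below 1.
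- $Y$ is the number of pairs $(n,b)$ such that $b\in\mathcal G$ has rule $r_\pi(x_n)$ and is blocked in round $n$.

The sound bidders of one rule have margins at least $\epsilon,2\epsilon,\dots$, and there are at most $1/\epsilon$ of them. Also $X\le BN$ always. Lemma 2 therefore gives

$$\epsilon\,\mathbb EX\le5H\lambda\ln(e/\epsilon)\,|\mathcal L|+1.\tag{6}$$

For a pair counted by $Y$, the logged action equals the bidder's action with conditional probability at least $1/\gamma$. By Lemma 3, $\mathbb EY$ is at most twice the expected number of bids by $\mathcal G$. A bid at stake 1 ends its auction, so there are at most $N$ such bids. Thus

$$\mathbb EY\le2\,\mathbb EX+2N.\tag{7}$$

Put $u_n=\bar y_{\pi(x_n)}(x_n)$. Suppose that the event of Lemma 2 holds and that $r_\pi(x_n)\in\mathcal L$. At least $(u_n-v_n)/\epsilon-2$ multiples of $\epsilon$ lie in $(v_n,u_n-\epsilon]$. Each is the promise of a bidder in $\mathcal G$ with rule $r_\pi(x_n)$ that was visited and did not win. That bidder either was blocked or bid at a stake below 1.

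In all other cases we use $u_n-v_n\le1$. This yields

$$\mathbb E\sum_n(u_n-v_n)\le2\epsilon N+\epsilon\,\mathbb E(X+Y)+N\,\mathbb P(r_\pi(x)\notin\mathcal L)+1.$$

The state before record $n$ is independent of $x_n$, so $N\,\mathbb EV(\hat\pi)=\mathbb E\sum_n\bar y_{\hat a_n}(x_n)$. Combining this with Lemma 1, (1), (6) and (7) gives

$$V(\pi)-\mathbb EV(\hat\pi)\le4\epsilon+\frac{20H\lambda\ln(e/\epsilon)\,L}N .$$

Finally, $H$ and $\ln(e/\epsilon)$ are $O(\iota)$, and $\lambda=O(C\iota^2(m+1/\epsilon))$. □

### C. Theoretical Analysis of EWD-FLOW

EWD-BID pays about $Cm$ records for each rule that it relies on. EWD-FLOW pays this only once per action.

**Theorem 2. *Regret Bound for EWD-FLOW*** *Under (A1), for any context distribution and any non-adaptive log,*

$$\mathrm{Reg}\le O\left(\sqrt{\frac{C\bar L\,\iota}N}+\frac{C\min\{K,\bar L\}\,(m+\ln\Gamma)}N\right).$$

*Proof.* We may assume $\bar L\le N$. For $\pi\in\Pi$, let $U_\pi(x)=\bar y_{\pi(x)}(x)$ if some rule of $\pi$ applies to $x$, and $U_\pi(x)=0$ otherwise. Then $\mathbb EU_\pi\le V(\pi)$. Since $\ln|\Pi|=O(\bar L\iota)$, Hoeffding's maximal inequality gives

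$$\mathbb E\max_\pi\Big|\sum_nU_\pi(x_n)-N\,\mathbb EU_\pi\Big|=O\big(\sqrt{N\bar L\iota}\big).\tag{8}$$

A list, together with a pair $(S_a,T_a)$ for each of its actions, determines one weight vector, because the sets $I_a$ are disjoint. By (2), this vector has $\sum w_n^2\le2CN$. There are $e^{O(\bar L\iota)}$ such vectors. Let $Z$ be the largest value of $|\sum w_n\xi_n|$ among them. Given all contexts and actions, the weights are fixed and the $\xi_n$ are independent and centered. Hence

$$\mathbb EZ=O\big(\sqrt{CN\bar L\iota}\big).\tag{9}$$

Let $\delta_a(\pi)$ be the maximum over $T$ of $|I_a|-\sum w_n$, for the weights of the pair $(\mathcal R(a),T)$. The function $\bar y_a$ is constant on cells of $\mathcal R(a)$ and lies in $[0,1]$. Use (2) with $S=\mathcal R(a)$ for a lower bound and with $T=\mathcal R(a)$ for an upper bound. We get, for every $\pi$,

$$\sum_nU_\pi(x_n)-\sum_a\delta_a(\pi)-Z\le\mathrm{score}(\pi)\le\sum_nU_\pi(x_n)+Z.\tag{10}$$

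Let $\pi^\circ\in\Pi$ list the rules of $\mathcal L(a^*)$ in the order used for Proposition 1. Call $x$ *regular* if $r_{a^*}(x)\in\mathcal L(a^*)$. On regular contexts, $\pi^\circ$ agrees with $a^*$. By (1), the other contexts have probability at most $\bar L/N$. Hence $\mathbb EU_{\pi^\circ}\ge V(a^*)-\bar L/N$.

It remains to bound $\delta_a(\pi^\circ)$. Step 1 is a maximum flow in the following network. The source is joined to the cells of $S$, and the cells of $T$ are joined to the sink, with the capacities in (2). Each record $n\in I_a$ with $a_n=a$ joins its two cells by an edge of capacity $2C$.

For a cut, let $E$ be the union of the cells of $S$ on the source side. Let $F$ be the union of the cells of $T$ on the sink side. Every record of $I_a$ outside $E\cap F$ contributes at least 1 to the capacity of the cut. The max-flow min-cut theorem therefore gives

$$\delta_a(\pi^\circ)\le\max_{T,E,F}\ \sum_{n\in I_a:\ x_n\in E\cap F}\big(1-2C\,\mathbf 1\{a_n=a\}\big).$$

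Irregular records contribute at most 1 each. Given the contexts, the terms are independent. By (A1), each regular term satisfies

$$\mathbb E\exp\Big(\frac{1-2C\,\mathbf 1\{a_n=a\}}{2C}\Big)\le\exp\Big(\frac1{2C}-\frac{1-e^{-1}}C\Big)\le1.$$

There are at most $\Gamma4^m$ triples $(T,E,F)$. By Jensen's inequality, the expected maximum of the regular part is at most $2C\ln(\Gamma4^m)$. The list $\pi^\circ$ contains at most $\min\{K,\bar L\}$ actions, so

$$\mathbb E\sum_a\delta_a(\pi^\circ)\le2C\min\{K,\bar L\}\ln(\Gamma4^m)+\bar L.$$

Combine this with $\mathrm{score}(\hat\pi)\ge\mathrm{score}(\pi^\circ)$ and (8)–(10). □

### D. Lower Bound

We construct two families of actions. One family is optimal and is logged at varying positive rates. The other fails on some contexts and is never logged there. The log cannot tell the families apart if their logging rates have the same low-order moments.

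**Lemma 4.** *For every integer $k\ge1$ and every $\eta\in(0,1/4]$, there are probability measures $\nu_1$ on $[\eta,1]$ and $\nu_0$ on $[0,1]$ with the same first $k$ moments and with $h:=\nu_0(\{0\})\ge9^{-k\sqrt\eta}$.*

*Proof.* This is the standard Chebyshev construction. Let $P$ be the Chebyshev polynomial of degree $k$, rescaled to $[\eta,1]$. Let $t_0<\dots<t_k$ be the points where it alternates between $\pm1$. Lagrange interpolation gives $f(0)=\sum_il_if(t_i)$ for all polynomials $f$ of degree at most $k$, and the $l_i$ alternate in sign. Hence

$$\sum_i|l_i|=|P(0)|\le\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^k\le9^{k\sqrt\eta}.$$

The measures $\sum_il_i^+\delta_{t_i}$ and $\delta_0+\sum_il_i^-\delta_{t_i}$ agree on these polynomials. Divide both by their common mass, which is at most $\sum_i|l_i|$. □

**Theorem 3. *Minimax Lower Bound*** *Let $D\ge3R$, $K\ge3$ and $C\ge8$. Let $k\ge1$ be an integer and $\eta\in[2/C,1/4]$. For every algorithm there is an instance with independent uniform contexts and one fixed logging strategy satisfying (A1) on which*

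$$\mathrm{Reg}\ge c_0\min\Big\{1,\sqrt{\frac{Cm}N}\Big\}+c_0\,9^{-k\sqrt\eta}\min\Big\{1,\ \frac{\eta}{m^{2/k}}\cdot\frac{C\,m\min\{K,m\}}N\Big\},$$

*where $c_0>0$ is an absolute constant.*

*Proof.* It suffices to prove each term separately. Fix disjoint sets $S_0,S_1,S_2$ and identify $z_j=x_{S_j}$ with an element of $[m]$. Actions not mentioned below have reward zero and are never logged.

*First term.* We use the usual tabular argument [4]. One action has Bernoulli$(1/2)$ rewards. A second has Bernoulli$(1/2\pm\Delta)$ rewards, with an independent uniform sign for each value of $z_1$. The second action is logged with probability $1/C$, and the first is logged otherwise.

Take $\Delta=\frac18\min\{1,\sqrt{Cm/N}\}$. Two instances that differ in one sign have logs at Kullback–Leibler divergence at most $16N\Delta^2/(Cm)\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. So the algorithm errs on each cell with probability at least $1/4$, and its average regret is at least $\Delta/4$.

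*Second term: the instances.* Let $G=\min\{m,\lfloor(K-1)/2\rfloor\}$, so that $G\ge\min\{K,m\}/4$. Fix a map $\phi:[m]\to[G]$ whose fibers have size at most $2m/G$. Put

$$\rho^*=\frac{C\eta\,G\,m^{1-2/k}}{16N}.$$

We will prove a lower bound of order $h\min\{1,\rho^*\}$. If $\rho^*<1/m$, then $(\rho^*)^2\le\rho^*/m\le Cm/N$, and the first term already gives it. Otherwise let $\rho$ be the largest multiple of $1/m$ not exceeding $\min\{1,\rho^*\}$. Then $\rho\ge\frac12\min\{1,\rho^*\}$. Call a context *hard* if $z_0\le\rho m$.

The actions are $0$ and the pairs $(j,u)\in\{1,2\}\times[G]$. A *slot* is a triple $(j,u,z)\in\{1,2\}\times[G]\times[m]$. Each context has two slots,

$$\sigma_j(x)=(j,\phi(z_j),z_{3-j}),\qquad j=1,2.$$

Draw $j^*$ uniformly from $\{1,2\}$. For each slot $\sigma$, draw $W_\sigma$ independently, from $\nu_1$ if the first entry of $\sigma$ is $j^*$ and from $\nu_0$ otherwise. The rewards are

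$$y_0=\mathbf 1\{z_0>\rho m\},\qquad y_{(j^*,u)}=\mathbf 1\{\phi(z_{j^*})=u\},\qquad y_{(3-j^*,u)}=\mathbf 1\{W_{(3-j^*,\,u,\,z_{j^*})}>0\}.$$

Action 0 depends only on $S_0$. Every other action depends only on $S_{j^*}$.

On a hard context, the logging strategy *activates* at most one of the two slots, each with probability $1/(C\eta)\le1/2$. If $\sigma_j(x)$ is activated, it logs $(j,\phi(z_j))$ with probability $W_{\sigma_j(x)}$. In all other cases it logs action 0.

Order the actions with 0 first and the actions $(j^*,u)$ next. The optimal action is then $(j^*,\phi(z_{j^*}))$ on hard contexts and 0 elsewhere, and its reward is 1. Since $\nu_1$ is supported on $[\eta,1]$, (A1) holds. Every logged action other than 0 has reward 1, so the logged rewards reveal nothing beyond the contexts and actions.

*Second term: indistinguishability.* The expected number of activations of any slot is at most

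$$\tau=N\rho\cdot\frac2G\cdot\frac1m\cdot\frac1{C\eta}\le\frac{m^{-2/k}}8 .$$

Fix a hard test context $x$. Let $\mathcal E$ be the event that no slot is activated more than $k$ times and neither slot of $x$ is activated. Then

$$\mathbb P(\mathcal E^c)\le2Gm\frac{\tau^{k+1}}{(k+1)!}+2\tau\le\frac1{64}+\frac14<\frac12.$$

The contexts and activations are independent of $(j^*,W)$. Condition on them, on the event $\mathcal E$. The likelihood of the logged actions is a product, over slots, of polynomials of degree at most $k$ in $W_\sigma$. By Lemma 4, its expectation is the same for both values of $j^*$. So $j^*$ remains uniform given the log. Given $j^*$ as well, the variables at the two slots of $x$ keep their prior laws.

Now consider the possible choices at $x$:

- Action 0 and the unused actions have reward zero.
- An action $(j,u)$ with $u\ne\phi(z_j)$ has reward zero if $j=j^*$. This has conditional probability $1/2$.
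- The action $(j,\phi(z_j))$ has reward zero if $j\ne j^*$ and $W_{\sigma_j(x)}=0$. This has conditional probability $h/2$.

The average regret is therefore at least $\rho h/4$. □

Ties are not essential here. Multiply the rewards of the actions $(j^*,u)$ and $(3-j^*,u)$ by independent Bernoulli variables with means $1-\delta$ and $1-2\delta$. The optimal action becomes unique, and the same bound follows as $\delta\to0$.

**Corollary 1. *Minimax Regret*** *Fix $R$ and $\alpha$, and let $D\ge3R$, $K\ge3$ and $C\ge8$. Under (A1) and (A2), the minimax regret for non-adaptive logs is*

$$\tilde O\left(\min\Big\{1,\ \sqrt{\frac{CM^R}N}+\frac{C\,M^R\min\{K,M^R\}}N\Big\}\right).$$

*The expression inside $\tilde O$ is also a lower bound, up to a factor $O(\ln^2m)$ if $C\ge8\lceil\ln m\rceil^2$ and up to a factor $e^{O(\sqrt{\ln m})}$ otherwise. If $K\ge M^R$, the same holds for adaptive logs, and EWD-BID attains the upper bound.*

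*Proof.* For the upper bounds, insert Proposition 1 into Theorems 1 and 2. For the lower bounds, apply Theorem 3. In the first case take $k=\lceil\ln m\rceil$ and $\eta=1/(4k^2)$. In the second take $k=\lceil\sqrt{\ln m}\rceil$ and $\eta=1/4$. □

**Corollary 2. *The Price of One Bit*** *Let $D=2R$, $K=2m+1$, $k=\lceil\ln m\rceil$ and $C\ge8k^2$. Suppose the learner is told that all actions share one relevant set, which is either the first or the last $R$ types. If $N\le Cm^2/(500k^2)$, every algorithm has regret at least $1/12$ on some instance with uniform contexts that satisfies (A1).*

*Proof.* Take $\eta=1/(4k^2)$ in the second construction. Then $h\ge1/3$ and $\rho^*\ge Cm^2/(64e^2k^2N)\ge1$. So $\rho=1$, action 0 has constant reward, and $S_0$ is not needed. □

### E. Comparison with Better-Informed Learners

**Proposition 2.** *Under (A1) and (A2), regret $\tilde O(\sqrt{Cm/N})$ is achievable on adaptive logs if either the sets $\mathcal R(a)$ or the logged probabilities $\mu_n(a_n\mid x_n)$ are given.*

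*Proof.* If the sets are given, run EWD-BID with aligned bidders only. Each keeps the single account $T=\mathcal R(a)$, and its load is $\beta^{q(T,x_T)}$. Only one of its queues is ever nonempty. So $m$ can be replaced by 1 in the definition of $\lambda$, in Lemma 2 and in Theorem 1.

If the probabilities are given, maximize over $\Pi$ the clipped importance-weighted sum

$$\sum_n\mathbf 1\{a_n=\pi(x_n)\}\,y_n\min\{C,1/\mu_n(a_n\mid x_n)\}.$$

Each term lies in $[0,C]$. Given the past, it has variance at most $C$ and mean at most $V(\pi)$. For $\pi^\circ$, this mean is at least $V(a^*)-\bar L/N$. Freedman's inequality and a union bound over $\Pi$ give regret $O(\sqrt{C\bar L\iota/N}+C\bar L\iota/N)$.

In both cases, apply Proposition 1. □

| Relevant types | Logging probabilities | Records needed for regret $\varepsilon$ | Source |
|---|---|---|---|
| shared, known | unknown | $Cm/\varepsilon^2$ | [4] |
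| action-dependent, unknown | unknown | at most $CKm/\varepsilon^2$ | [5], [6] |
| action-dependent, known | unknown | $Cm/\varepsilon^2$ | Proposition 2 |
| action-dependent, unknown | logged | $Cm/\varepsilon^2$ | Proposition 2 |
| action-dependent, unknown | unknown | $Cm/\varepsilon^2+Cm\min\{K,m\}/\varepsilon$ | Corollary 1 |

TABLE I: Sample sizes for non-adaptive logs, up to logarithmic factors, for small $\varepsilon$ and $C\ge8\lceil\ln m\rceil^2$

Two further points concern the scope of these results.

- **Assumption (A2) cannot simply be dropped.** Let $R=1$ and $M=2$, and let exactly one of $K-1$ types, chosen uniformly, be switched on. Give action $d$ mean reward $1/2\pm\Delta$ when type $d$ is on, and zero otherwise. Give the last action mean $1/2$. The argument for the first term of Theorem 3 then gives regret of order $\min\{1,\sqrt{CK/N}\}$.
- **The algorithms apply to general representations.** Theorems 1 and 2 use only that each candidate set partitions the contexts into $m$ cells. They therefore hold for any $\Gamma$ candidate representations with $m$ states each.

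## VI. Conclusions

We determined the minimax regret of learning from logged data under action-dependent relevance, when the log covers only the optimal policy. As [1] anticipated, the required amount of data can be bounded in terms of the relevant types alone, apart from the coverage and logarithms of $K$ and $D$. With many actions, however, it grows as $M^{2R}$ rather than $M^R$. Recording the logging probabilities removes this extra cost.

Three gaps remain. For constant $C$, the bounds differ by a further factor $e^{O(\sqrt{\ln m})}$. For $K<M^R$, our optimal algorithm requires non-adaptive logs and exhaustive search. Finally, the hidden factors include $(\ln N)^{O(R)}$, so the rates are sharp for fixed $R$ but not when $R$ grows with $M$ fixed.
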